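# Sharp high-speed limits on phase synchronization of generators with phase-dependent damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately one generator (the follower) can match the phase of another (the leader) when its only measurement is the leader's phase plus an additive disturbance. The leader serves an unknown bounded load and has a known phase-dependent damping coefficient $D$. The disturbance changes at rate at most $\rho$, measurements are continuous in time, and the follower's input is unconstrained. We show that the speed ripple caused by the damping lets the follower remove most of a large, slow disturbance. If $D$ has least period $2\pi$ and mean $\bar D$, then for small $\rho$ and large nominal speed $\omega_0$ the optimal worst-case phase error is $\rho/\gamma+O(\rho^2+1/\omega_0)$, where $\gamma=\max\{\bar D-\min D,\ (\max D-\min D)/2\}$. For sinusoidal damping, disturbances of unrestricted size and a sufficiently uncertain load, we compute the high-speed limit of the optimal error at the moment of connection. As a function of $\rho$ it has infinitely many jumps, one for each odd regular polygon. Beyond the first jump, every follower can be forced through exact antiphase after any prescribed time.

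## I. Introduction

Before a generator is connected to a live system, both its speed and its phase must match those of the system. When the information flows one way, from a leader to a follower, this is a problem of observer design [3], and robustness to measurement errors can be studied with input-to-state stability (ISS) methods [2]. Such errors need not be small, since phase measurements can be spoofed [4].

Ajala, Domínguez-García and Liberzon [1] designed a follower whose *speed* error is bounded in terms of an additive phase disturbance $d$. Their procedure connects the machines when the *measured* phase difference is small, so the disturbance passes undiminished into the true phase difference. For $|d|\le0.25\pi$ their bound on that difference is $0.305\pi$, while the requirement they quote is $0.055\pi$. They also consider a leader whose damping depends on its phase, as with an eccentric rotor. They treat this dependence as a perturbation and extend their speed estimate to it.

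These two parts of [1] suggest a question. Phase-dependent damping produces a ripple in the leader's speed, and the ripple is tied to the true rotor angle. *Can the follower use it to recover the true phase, and what is the smallest error that any follower can guarantee?*

Several lines of work are related. Bias injection attacks on linear systems are analyzed in [5], and Mo and Sinopoli [7] expose attacks by adding a secret signal to the control. Closest in application is the work of Provan and Zhu [6] on rate-limited timing attacks against an islanded generator. They use a linear Gaussian model and optimize clock monitors and audit periods for detection. Inferring rotor position from an asymmetry of the machine is the principle of saliency-based sensorless control [8], and calibration of the constant phase of a periodic drive oscillation appears in [9]. We borrow recursive set-membership estimation from [10], and lower bounds by indistinguishable trajectories from worst-case estimation theory [11]. We know of no earlier determination of the optimal phase error for the model of [1].

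We answer the question at high nominal speed, for disturbances with $|\dot d|\le\rho$ and a follower with unconstrained input. We distinguish the *closing error*, incurred at a time chosen by the follower, from the *standby error*, which must hold at all sufficiently late times.

1. If the damping has least period $2\pi$ and $\rho$ is small, both errors equal $\rho/\gamma+O(\rho^2+1/\omega_0)$, whatever the bound on the size of $d$ (Proposition 1). In particular, a constant offset is removed up to $O(1/\omega_0)$.
2. If $|d|\le N<\pi/2$ and the load uncertainty exceeds an explicit level, we find the limiting standby error for every damping profile and all but countably many $\rho$ (Proposition 2). For constant damping it is $N$, so the improvement is due entirely to the phase dependence.
3. For sinusoidal damping, unrestricted $|d|$ and sufficient load uncertainty, we find both limiting errors away from their jumps (Propositions 3 and 4). The closing error has infinitely many jumps, and the standby error jumps once, from $\pi/3$ to $\pi$.

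The jumps in the third result correspond to the scales at which Vietoris–Rips complexes of the circle change homotopy type [12]. Our proof uses a parity observation from that subject [13].

Section II describes the model and defines the two errors. Section III designs the follower and proves the first two results. Section IV evaluates the guarantees at 60 Hz. Section V treats disturbances of unrestricted size, and Section VI concludes. A geometric lemma is proved in the Appendix.

## II. System description

We use the phase-dependent model of [1, Sec. V], with the leader under integral control:

$$\dot\theta_1=\omega_1,\qquad \dot\omega_1=-k(\theta_1-\omega_0t)-D(\theta_1)\omega_1-\ell(t),\tag{1}$$

$$\dot\theta_2=\omega_2,\qquad \dot\omega_2=u_2-D_2(\theta_2)\omega_2 .\tag{2}$$

Here $k>0$, and $D$ and $D_2$ are Lipschitz and $2\pi$-periodic. The mean $\bar D$ of $D$ is positive. Unlike [1, Sec. V], we do not require the derivative of $D$ to be small or the load to be known. The load is any measurable function on $\mathbb R$ with

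$$|\ell(t)-\bar\ell|\le\Delta_\ell,\qquad \Delta_\ell>0.\tag{3}$$

We assume that the leader's motion is *steady*, meaning that it is defined on all of $\mathbb R$ with $\theta_1-\omega_0t$ and $\omega_1$ bounded. The follower starts from a fixed state at time $0$ and knows its own state and all model parameters.

*Signal measurements.* For $t\ge0$ the follower receives

$$y(t)=\theta_1(t)+d(t),\qquad |d(t)|\le N,\qquad |\dot d(t)|\le\rho,\tag{4}$$

where $d$ is Lipschitz, $0<N\le\infty$ and $\rho\ge0$. Relations involving derivatives are understood almost everywhere. Our follower needs $y$ only modulo $2\pi$, while our lower bounds allow it to know the real value. A *scenario* is a load, a steady solution of (1) and a disturbance satisfying (3) and (4).

*Synchronization errors.* Write $|\theta|_{\mathbb T}$ for the distance from $\theta$ to $2\pi\mathbb Z$. For a nonempty set $S$ of angles, let $\operatorname{diam}S$ be its diameter in this distance, and let

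$$\operatorname{rad}S=\min_c\sup_{s\in S}|s-c|_{\mathbb T}.$$

A minimizing $c$ is called a center of $S$.

A *procedure* chooses a locally bounded input $u_2$ and a finite closing time $T$, deterministically and causally. Thus, if it closes at $T$ in one scenario, and a second scenario has the same measurements on $[0,T]$, then the follower moves identically up to $T$ and closes at $T$ in both. The closing error and the standby error are

$$E_c=\inf_{\text{procedures}}\ \sup_{\text{scenarios}}|\theta_2(T)-\theta_1(T)|_{\mathbb T},$$

$$E_s=\inf_{u_2,\,T_0}\ \sup_{\text{scenarios}}\ \sup_{t\ge T_0}|\theta_2(t)-\theta_1(t)|_{\mathbb T}.$$

In the second definition $u_2$ is causal, $T_0\ge 0$ is a constant, and the machines stay disconnected. Clearly $E_c\le E_s\le\pi$, and both are nondecreasing in $\rho$.

*The damping profile.* Let $f$ be the periodic primitive of $D-\bar D$ with mean zero. Put $F=\max|f|$ and $L=\max|D-\bar D|$, and define

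$$\alpha(\eta)=\max_s\,[f(s)-f(s+\eta)],\qquad \beta(\eta)=\max_s\,[f(s+\eta)-f(s)].\tag{5}$$

For $\eta\ge0$, these are the largest deficit and the largest surplus of damping, relative to its mean, over an arc of length $\eta$. Both functions are nonnegative, $2\pi$-periodic and $L$-Lipschitz. Finally, set

$$\phi=\max\Big\{\frac\alpha2,\frac{\alpha+\beta}4\Big\},\qquad \gamma=\max\Big\{\bar D-\min D,\ \frac{\max D-\min D}2\Big\}.\tag{6}$$

## III. Controlled synchronization

We first describe the leader's motion and construct the follower. We then show that no other follower does better at high speed.

### A. Control design and analysis

*First generator (leader).* Let $\psi(t)=\omega_0t-(\bar\ell+\bar D\omega_0)/k$ be the nominal phase and let $p=\bar\ell-\ell$. The classical Liénard substitution

$$x=\theta_1-\psi,\qquad v=\omega_1-\omega_0+f(\theta_1)$$

turns (1) into

$$\frac d{dt}\binom xv=M\binom xv+\mathbf e\,f(\theta_1)+\binom0p,\qquad M=\begin{pmatrix}0&1\\-k&-\bar D\end{pmatrix},\quad \mathbf e=\binom{-1}{\bar D}.\tag{7}$$

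Call a path $X$, defined on $\mathbb R$ or on $(-\infty,T]$, *realizable* if $X$ and $\dot X$ are bounded, $\dot X$ is Lipschitz, and

$$|\ddot X+\bar D\dot X+kX|\le\Delta_\ell .$$

A *realization* of $X$ is a steady solution whose load satisfies (3) and has $p=\ddot X+\bar D\dot X+kX$ on the domain of $X$.

**Lemma 1.** *There are positive constants $a,b,C_0$, depending only on $k,D,\Delta_\ell$, with the following properties.*

*(i) Every load satisfying (3) has a steady solution. Every steady solution satisfies $|\omega_1-\omega_0|\le b$ and $|\dot v|\le a$.*

*(ii) On the domain of a realizable path $X$, each of its realizations satisfies*

$$|\theta_1-\psi-X|\le\frac{C_0}{\omega_0},\qquad |\omega_1-\omega_0-\dot X+f(\psi+X)|\le\frac{C_0}{\omega_0}.\tag{8}$$

*Proof:* The matrix $M$ is Hurwitz, and the inputs $f(\theta_1)$ and $p$ in (7) are bounded by $F$ and $\Delta_\ell$. Solutions started from $(x,v)=0$ at times $-1,-2,\dots$ are therefore uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to a steady solution. Any steady solution is the convolution of $e^{Mt}$ with its input, so $(x,v)$ has a bound depending only on $k,D,\Delta_\ell$. This gives (i).

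For (ii), let $\Phi$ be the periodic primitive of $f$ with mean zero, and put

$$z=\binom{x-X}{v-\dot X}-\frac{\mathbf e\,\Phi(\theta_1)}{\omega_0}.$$

By (7),

$$\dot z=Mz+\frac1{\omega_0}\big[M\mathbf e\,\Phi(\theta_1)+\mathbf e\,f(\theta_1)(\omega_0-\omega_1)\big].$$

The bracket is uniformly bounded by (i), and $z$ is bounded as $t\to-\infty$. Hence $z=O(1/\omega_0)$, with a constant depending only on $k,D,\Delta_\ell$. Since $f$ is Lipschitz, (8) follows. ∎

Suppose $X^+$ and $X^-$ are realizable and $\eta=X^+-X^-$. By (5) and (8), the speeds of their realizations satisfy

$$|\omega_1^+-\omega_1^-|\le\max\{\dot\eta+\alpha(\eta),\ \beta(\eta)-\dot\eta\}+\frac{2C_0}{\omega_0}.\tag{9}$$

*Second generator (follower).* Assume $\omega_0>b+\rho$, so that $y$ is strictly increasing. Define times $t_j$ by $y(t_j)=y(0)+2\pi j$ for $j\ge0$, and let $\tau_j=t_{j+1}-t_j$. Put

$$\tau=\frac{2\pi}{\omega_0-b-\rho},\qquad \rho_1=\rho+\Big(\frac a2+2L\rho\Big)\tau,\qquad \rho_2=\rho_1+\frac{F(b+\rho)}{\omega_0}.\tag{10}$$

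Then $\tau_j\le\tau$, and $\rho_2=\rho+O(1/\omega_0)$ for bounded $\rho$.

To test a candidate value $c$ of the disturbance, the follower removes from $\dot y$ the ripple that this candidate predicts:

$$q(t,c)=\dot y(t)+f(y(t)-c).$$

For functions of time, an overbar denotes the average over $[t_j,t_{j+1}]$. On that interval let

$$A_j(c)=\operatorname*{ess\,sup}_t\,(q-\bar q),\qquad B_j(c)=\operatorname*{ess\,sup}_t\,(\bar q-q).$$

The observer starts from $S_0=[-N,N]$, or $S_0=\mathbb R$ if $N=\infty$, and is updated once per revolution:

$$S_{j+1}=S_0\cap\big\{c+\tau_jm:\ c\in S_j,\ \ B_j(c)-\rho_1\le m\le\rho_1-A_j(c)\big\}.\tag{11}$$

The residual ripple thus restricts both which candidates survive and how they can move. The set $S_j$ is available at time $t_j$.

**Lemma 2.** *In every scenario, $d(t_j)\in S_j$ for all $j$. Any two points of $S_J$ are the endpoints of sequences $c_j^\pm\in S_j$, $0\le j\le J$, whose difference $\eta_j=c_j^+-c_j^-$ satisfies*

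$$\beta(\eta_j)-2\rho_2\le\frac{\eta_{j+1}-\eta_j}{\tau_j}\le2\rho_2-\alpha(\eta_j),\qquad j<J.\tag{12}$$

*In particular, for $j<J$,*

$$\alpha(\eta_j)+\beta(\eta_j)\le4\rho_2,\qquad |\eta_{j+1}-\eta_j|\le2\rho_2\tau.\tag{13}$$

*Proof:* Take $c=d(t_j)$ and let $m=(d(t_{j+1})-d(t_j))/\tau_j$. Since $\dot y=\omega_0+v-f(y-d)+\dot d$, we have

$$q=\omega_0+v+\dot d+\zeta,\qquad \zeta=f(y-c)-f(y-d),\qquad |\zeta|\le L\rho\tau .$$

Lemma 1 gives $|v-\bar v|\le a\tau/2$. Therefore

$$|q-\bar q+m|=|\dot d+(v-\bar v)+(\zeta-\bar\zeta)|\le\rho_1 .$$

This says that $B_j(c)-\rho_1\le m\le\rho_1-A_j(c)$, and the first claim follows by induction.

For the second claim, trace the two points back through (11), with slopes $m^\pm$ at step $j$. On $[t_j,t_{j+1}]$ put

$$G(t)=q(t,c_j^+)-q(t,c_j^-)=f(s)-f(s+\eta_j),\qquad s=y(t)-c_j^+ .$$

As $s$ covers a full period, $\max G=\alpha(\eta_j)$, $\min G=-\beta(\eta_j)$ and $\int G\dot y\,dt=0$. The last identity gives

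$$|\bar G|=\frac1{\tau_j\omega_0}\Big|\int G\,(\omega_0-\dot y)\,dt\Big|\le\frac{2F(b+\rho)}{\omega_0}=2(\rho_2-\rho_1).$$

By the definitions of $A_j$ and $B_j$,

$$\alpha(\eta_j)-\bar G\le A_j(c_j^+)+B_j(c_j^-),\qquad \beta(\eta_j)+\bar G\le B_j(c_j^+)+A_j(c_j^-).$$

The constraints on $m^\pm$ in (11) now yield

$$\beta(\eta_j)+\bar G-2\rho_1\le m^+-m^-\le2\rho_1-\alpha(\eta_j)+\bar G,$$

which implies (12). Since $\alpha,\beta\ge0$, (13) follows. ∎

The next lemma turns the estimate into a physical motion.

**Lemma 3.** *Suppose that in every scenario $\operatorname{rad}S_j\le R$ whenever $t_j\ge T_0$, and put $R'=R+\rho\tau$. Then $E_c\le R'$. If $R'<\pi/2$, then also $E_s\le R'$. For any $\sigma>0$, each bound is attained within $\sigma$ by a follower whose speed error at the relevant times is at most $2\rho+\sigma$.*

*Proof:* Let $t_*$ be the first $t_j\ge T_0$, so that $t_*\le T_0+\tau$. Until $t_*$, keep $\omega_2$ constant. Afterwards let $\hat c(t)$ be a center of $S_j$ on $[t_j,t_{j+1})$. Choose its first real representative so that $|\theta_2-y+\hat c|\le\pi$ at $t_*$, and choose each later representative nearest to the preceding one.

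By Lemma 2, $|\hat c-d|_{\mathbb T}\le R'$. On the first revolution after $t_*$ there is a fixed integer $n$ with

$$|\hat c-d-2\pi n|\le R'.$$

If $R'<\pi/2$, the rule for representatives preserves this inequality, with the same $n$, for all $t\ge t_*$. We work on the first revolution for $E_c$ and on $[t_*,\infty)$ for $E_s$.

Let $c(t_*)=\hat c(t_*)$, and let $c$ move toward $\hat c$ at speed $\rho$, resting when they agree. Whenever $c-d-2\pi n>R'$ we have $c>\hat c$, so $\dot c-\dot d\le0$. The symmetric statement also holds, and hence $|c-d-2\pi n|\le R'$. Apply the control

$$u_2=D_2(\theta_2)\omega_2-2g(\omega_2-\omega_0)-g^2(\theta_2-y+c),\qquad g>0 .\tag{14}$$

The error $e=\theta_2-\theta_1+2\pi n$ then obeys

$$\ddot e+2g\dot e+g^2e=g^2z-\dot\omega_1,\qquad z=d-c+2\pi n-\frac2g(\omega_1-\omega_0).$$

Let $g\to\infty$ with $\omega_0$ fixed. We have $|\dot\omega_1|\le a+L(\omega_0+b)$, so $|z|\le R'+O(1/g)$ and $|\dot z|\le2\rho+O(1/g)$. The filter $g^2/(s+g)^2$ has a nonnegative impulse response of integral one, so it preserves these two bounds. The term $\dot\omega_1$ contributes $O(1/g)$ to $(e,\dot e)$. The initial data are uniformly bounded, so their contribution tends to zero uniformly for

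$$t\ge T:=t_*+\frac{\pi}{\omega_0+b+\rho}.$$

The time $T$ lies within the first revolution after $t_*$. From $T$ on, $|e|\le R'+o(1)$ and $|\dot e|\le2\rho+o(1)$, uniformly over scenarios. Closing at $T$, or standing by from time $T_0+2\tau$, proves the claims. ∎

### B. Synchronization analysis

Our first result identifies the optimal gain from the rate of the disturbance to the phase error.

**Proposition 1.** *Let $D$ have least period $2\pi$, and let $0<N\le\infty$. For all sufficiently small $\rho\ge0$ and all sufficiently large $\omega_0$,*

$$\frac\rho\gamma-\frac C{\omega_0}\ \le\ E_c\ \le\ E_s\ \le\ \frac\rho\gamma+C\Big(\rho^2+\frac1{\omega_0}\Big).\tag{15}$$

*The constant $C$ and the two thresholds depend only on $k,D,\Delta_\ell,N$.*

The size of the disturbance does not appear in the leading term. The formula also treats dips and peaks of the damping differently. For example, $D=\bar D+\varepsilon(\cos\theta+\cos2\theta)$ with $\varepsilon>0$ has $\gamma=25\varepsilon/16$, whereas reversing the sign of the modulation gives $\gamma=2\varepsilon$. The proof explains this asymmetry: a false leader can hide part of its ripple by drifting away from the true one.

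*Proof: Upper bound.* Since $D$ is Lipschitz, integrating over arcs that start at its minimum and at its maximum gives

$$\phi(\eta)\ge\tfrac12\gamma\eta-C_1\eta^2\qquad(\eta\ge0)$$

for some $C_1>0$. Fix $\Lambda\in(0,1]$ such that the right side is increasing on $[0,\Lambda]$. For small $\rho_2$ there is then a number $w=2\rho_2/\gamma+O(\rho_2^2)$ in $(0,\Lambda)$ with

$$\kappa:=2\min_{[w,\Lambda]}(\phi-\rho_2)>0 .$$

The function $\alpha+\beta$ vanishes only at periods of $f$, that is, on $2\pi\mathbb Z$. For small $\rho_2$ and $\tau$, (13) therefore places all $\eta_j$ with $j<J$ within $\Lambda$ of a single multiple of $2\pi$. Subtract this multiple from the whole sequence; this does not affect (12).

If $j<J$ and $\eta_j\ge w$, then $(\alpha+\beta)/4\le\rho_2<\phi$ at $\eta_j$. Hence $\alpha(\eta_j)=2\phi(\eta_j)$, and (12) gives $\eta_{j+1}\le\eta_j-\kappa\tau_j$. If $\eta_j<w$, then $\eta_{j+1}\le w+2\rho_2\tau$. Consequently $\eta_J\le w+2\rho_2\tau$ once $t_J\ge\Lambda/\kappa$.

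Interchanging the two sequences gives $\operatorname{diam}S_J\le w+2\rho_2\tau$. A set of diameter less than $\pi/2$ lies in a semicircle, so its radius is half its diameter. Lemma 3 now yields

$$E_s\le\frac w2+(\rho_2+\rho)\tau,$$

and (10) gives the upper bound in (15).

*Lower bound.* Put

$$\mu=\max\Big\{0,\ \frac{\max D+\min D}2-\bar D\Big\}.$$

Checking the two cases shows that $\max|D-\bar D-\mu|=\gamma$. Let $h=(\rho-2C_0/\omega_0)/\gamma$. There is nothing to prove unless $h>0$.

Run any procedure on a realization $\theta_1^0$ of $X\equiv0$ with $d\equiv0$, and let $T$ be its closing time. Consider the paths

$$X^\pm(t)=\pm he^{\mu(t-T)},\qquad t\le T.$$

They are realizable for small $\rho$, because then $(\mu^2+\bar D\mu+k)h\le\Delta_\ell$. Take realizations $\theta_1^\pm$, set $d^\pm=\theta_1^0-\theta_1^\pm$ on $[0,T]$, and hold $d^\pm$ constant afterwards. By (8),

$$|\dot d^\pm|\le\Big|\int_\psi^{\psi+X^\pm}\big(\bar D+\mu-D(s)\big)\,ds\Big|+\frac{2C_0}{\omega_0}\le\gamma h+\frac{2C_0}{\omega_0}=\rho .$$

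Also $|d^\pm|\le h+2C_0/\omega_0\le N$ for small $\rho$ and large $\omega_0$.

We have obtained two scenarios with the nominal measurements on $[0,T]$. The procedure closes at $T$ in both, with the same $\theta_2(T)$. The two leader phases are at distance at least $2h-2C_0/\omega_0$ on the circle, so one of the errors is at least $h-C_0/\omega_0$. ∎

We next drop the assumption that $\rho$ is small. Let $N<\pi/2$, which includes the value $N=\pi/4$ used in [1]. For $r>0$ define

$$\begin{aligned}Z(r)&=\max\{\eta\in[0,2N]:\ \alpha(\eta)\le2r,\ \beta(\eta)\le2r\},\\ W(r)&=\max\{\eta\in[Z(r),2N]:\ \phi\le r\text{ on }[Z(r),\eta]\}.\end{aligned}\tag{16}$$

In terms of (12), $Z$ is the largest separation at which two candidates can remain at rest, and $W$ is the largest separation they can reach from there. Both functions are nondecreasing, so $W$ has at most countably many discontinuities.

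**Proposition 2.** *Let $N<\pi/2$, $\rho>0$ and $\Delta_\ell\ge kN+(\bar D+L)\rho$. If $W$ is continuous at $\rho$, then*

$$\lim_{\omega_0\to\infty}E_s=\tfrac12W(\rho).$$

*If, in addition, $\beta\le\alpha$ on $[0,2N]$, then $E_c$ has the same limit.*

For constant damping, $\alpha=\beta=0$ and both limits equal $N$. In that case no procedure improves on trusting the measurement. For $D=\bar D+\varepsilon\cos\theta$ with $\varepsilon>0$ we have

$$\alpha(\eta)=\beta(\eta)=2\varepsilon|\sin(\eta/2)|,\tag{17}$$

and both limits equal $\min\{N,\arcsin(\rho/\varepsilon)\}$ when $\rho\le\varepsilon$.

*Proof: Upper bound.* Fix $r>\rho$. For large $\omega_0$, (12) and (13) hold with $r$ in place of $\rho_2$. Since $S_j\subset[-N,N]$, Lemma 3 gives $\limsup E_s\le N$. This is the bound $W(r)/2$ if $W(r)=2N$.

Otherwise fix $w\in(W(r),2N)$. By the maximality of $W(r)$, there are $w_1<w_2$ in $(W(r),w)$ such that $\phi>r$ on $[w_1,w_2]$. By the maximality of $Z(r)$, there is $\kappa>0$ such that

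$$\max\{\alpha,\beta\}\ge2r+\kappa\quad\text{on }[w_2,2N].$$

Take $\omega_0$ so large that $2r\tau<w_2-w_1$ and $Lr\tau<\kappa$.

The inequality $\eta_j\le w_2$ is preserved at each step. If $\eta_j<w_1$, this follows from the step bound in (13). If $\eta_j\in[w_1,w_2]$, then $\phi>r$ and $\alpha+\beta\le4r$ force $\alpha>2r$, so $\eta_{j+1}<\eta_j$.

Suppose now that $\eta_J>w_2$. Then the whole sequence lies in $[w_2,2N]$. At each $\eta_j$ with $j<J$, one of $\alpha,\beta$ is at least $2r+\kappa$, and by (13) the other is at most $2r-\kappa$. In one step $\beta-\alpha$ changes by at most $4Lr\tau<4\kappa$, so the same function is the larger one throughout. By (12), the sequence moves in one direction at speed at least $\kappa$, and hence $t_J\le2N/\kappa$.

For $t_J>2N/\kappa$, the set $S_J$ therefore lies in an interval of length $w$. Lemma 3 gives $\limsup E_s\le w/2$. Let $w\downarrow W(r)$ and then $r\downarrow\rho$.

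*Lower bound.* Fix $0<r<\rho$ and put $H(\eta)=\max\{0,\beta(\eta)-2r\}$. This function is $L$-Lipschitz and vanishes at $Z(r)$. Given any $T_0\ge0$, solve

$$\dot\eta=H(\eta),\qquad \eta(T_0)=W(r)$$

backward in time. By uniqueness, $\eta$ stays in $[Z(r),W(r)]$. There $\phi\le r$, so

$$\beta(\eta)-2r\le\dot\eta\le2r-\alpha(\eta),\qquad 0\le\dot\eta\le2r,\qquad|\ddot\eta|\le2rL .$$

Choose $\sigma\in(0,1)$ with $r+\sigma(r+NL)<\rho$. The paths $X^\pm=\pm(1-\sigma)\eta/2$ are realizable by the assumption on $\Delta_\ell$. Take realizations $\theta_1^\pm$, and on $[0,T_0]$ set

$$y=\tfrac12(\theta_1^++\theta_1^-),\qquad d^\pm=y-\theta_1^\pm .$$

Hold $d^\pm$ constant afterwards. From (8) and (9),

$$|d^\pm|\le(1-\sigma)N+\frac{C_0}{\omega_0},\qquad |\dot d^\pm|\le r+\sigma(r+NL)+\frac{C_0}{\omega_0}.$$

These disturbances satisfy (4) once $\omega_0$ exceeds a threshold independent of $T_0$. The follower has the same phase at $T_0$ in both scenarios, so

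$$E_s\ge\tfrac12(1-\sigma)W(r)-\frac{C_0}{\omega_0}.$$

Let $\omega_0\to\infty$, then $\sigma\downarrow0$, and then $r\uparrow\rho$.

Finally, if $\beta\le\alpha$ on $[0,2N]$, then $W=Z$ and the path $\eta$ is constant. The two scenarios can then share the same measurement for all time, so the lower bound applies to $E_c$ as well. ∎

## IV. Numerical results

Lemmas 2 and 3 hold at finite speed, and we evaluate them here. We take $k=0.01$, $\bar D=0.0531$, $\omega_0=120\pi$, $\Delta_\ell=0.01$ and $N=\pi/4$ from [1]. No damping profile is specified there, so for illustration we choose $D=\bar D+\varepsilon\cos\theta$ with $\varepsilon=0.01$. The figures below are evaluations of proved bounds, not simulations.

### A. Parameter evaluation

Let $\chi$ be the impulse response of $1/(s^2+\bar Ds+k)$, and put $\nu=(k-\bar D^2/4)^{1/2}$. Then $|\chi^{(i)}(t)|\le k^{i/2}e^{-\bar Dt/2}/\nu$ for $t>0$, so

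$$\|\chi^{(i)}\|_{L^1}\le Kk^{i/2-1},\qquad K=\frac{2k}{\bar D\nu}<3.907 .$$

Writing $f$ for $f(\theta_1(\cdot))$, equation (7) gives

$$v=\dot\chi*p-\ddot\chi*f,\qquad \dot v=p+\ddot\chi*p+\bar Df-\chi^{(3)}*f .$$

Hence

$$|\omega_1-\omega_0|\le\frac{K\Delta_\ell}{\sqrt k}+(1+K)\varepsilon,\qquad |\dot v|\le(1+K)\Delta_\ell+(\bar D+K\sqrt k)\varepsilon,$$

and we may take $b=0.44$ and $a=0.0536$. For $\rho\le0.002$, (10) yields $\tau\le0.0167$ and $\rho_2\le\rho+4.6\times10^{-4}$.

### B. Synchronization performance analysis

By (13) and (17), $\operatorname{rad}S_j\le\arcsin(\rho_2/\varepsilon)+\rho_2\tau$ for every $j\ge1$. One revolution of data therefore suffices, and

$$E_s\le\arcsin(\rho_2/\varepsilon)+(\rho_2+\rho)\tau .$$

| $\rho$ (rad/s) | Upper bound on $E_s$ at 60 Hz (rad) | High-speed optimum (rad) |
|---|---|---|
| $0$ | $0.047$ | $0$ |
| $5\times10^{-4}$ | $0.097$ | $0.050$ |
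| $10^{-3}$ | $0.147$ | $0.100$ |
| $1.25\times10^{-3}$ | $0.172$ | $0.125$ |

Every row meets the requirement $0.055\pi\approx0.173$ rad. By comparison, a follower that matches the measured phase exactly is in error by $0.785$ rad under the constant disturbance $d=\pi/4$.

**Remark 1.** The measurement model is essential to these figures. The ripple in phase has amplitude about $\varepsilon/\omega_0\approx2.7\times10^{-5}$ rad and must be resolved within a revolution, and all measurement noise counts toward $\rho$. Moreover, a time shift of the entire waveform, such as a clock error that moves the sampling instants, shifts the ripple too. Written in the form (4), such a shift is not a constant offset: its derivative contains the difference of two ripples, and it is covered only when $\rho$ is large enough to include that difference.

## V. Disturbances of unrestricted size

Throughout this section,

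$$D(\theta)=\bar D+\varepsilon\cos\theta,\qquad\varepsilon>0,\qquad N=\infty,\qquad\Delta_\ell>k\pi.\tag{18}$$

The last condition makes every constant phase offset realizable. The leaders consistent with one measurement may now surround the circle, and pairs of them no longer determine the optimal error. We need the following analogue of Jung's theorem, proved in the Appendix.

**Lemma 4.** *For $0\le r<\pi$, let $n$ be the largest odd integer with $n(\pi-r)\le\pi$, and put*

$$\Gamma(r)=\frac r2+\frac\pi2\Big(1-\frac1n\Big).$$

*Every nonempty set of angles with diameter at most $r$ has radius at most $\Gamma(r)$. Some finite set of diameter at most $r$ attains this radius.*

### A. Closing error

**Proposition 3.** *Assume (18). If $n\ge1$ is odd and*

$$\cos\frac\pi{2n}<\frac\rho\varepsilon<\cos\frac\pi{2(n+2)},$$

*then*

$$\lim_{\omega_0\to\infty}E_c=\arcsin\frac\rho\varepsilon+\frac\pi2\Big(1-\frac1n\Big).\tag{19}$$

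*If $\rho\ge\varepsilon$, the limit is $\pi$.*

At $\rho/\varepsilon=\sqrt3/2$ the limiting error jumps from $\pi/3$ to $2\pi/3$, because three equally spaced leaders become consistent with one measurement. At $\rho/\varepsilon=\cos(\pi/10)$ five do, and the error jumps from $11\pi/15$ to $4\pi/5$. The jumps accumulate at $\rho=\varepsilon$.

*Proof:* Put $r_*=2\arcsin(\rho/\varepsilon)$. The hypothesis says that $\pi/(n+2)<\pi-r_*<\pi/n$. Thus $\Gamma$ is continuous at $r_*$, and $\Gamma(r_*)$ is the right side of (19).

By (13) and (17), for large $\omega_0$ and every $j\ge1$,

$$\operatorname{diam}S_j\le2\arcsin(\rho_2/\varepsilon)+2\rho_2\tau .$$

This bound tends to $r_*$, so Lemmas 3 and 4 give $\limsup E_c\le\Gamma(r_*)$.

Conversely, fix $0<r<r_*$ and let $\{X_i\}\subset[-\pi,\pi]$ be the finite extremal set of Lemma 4. The constant paths $X_i$ are realizable. By (9) and (17), their realizations satisfy

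$$|\omega_1^i-\omega_1^j|\le2\varepsilon\sin(r/2)+\frac{2C_0}{\omega_0}\le2\rho$$

for large $\omega_0$. Define a single measurement by

$$y(0)=0,\qquad\dot y=\tfrac12\Big(\max_i\omega_1^i+\min_i\omega_1^i\Big).\tag{20}$$

Every $d^i=y-\theta_1^i$ satisfies (4). A procedure therefore has the same closing time and closing phase in all these scenarios. At that time the leader phases form a rotated copy of $\{X_i\}$, up to $C_0/\omega_0$. Hence $E_c\ge\Gamma(r)-C_0/\omega_0$. Letting $\omega_0\to\infty$ and $r\uparrow r_*$ proves (19).

The right side of (19) tends to $\pi$ as $\rho\uparrow\varepsilon$, so the last assertion follows from monotonicity in $\rho$. ∎

### B. Standby error

A follower on standby has a further difficulty. Its phase must move continuously when the set of possible leaders changes.

**Proposition 4.** *Assume (18). If $0<\rho/\varepsilon<\sqrt3/2$, then*

$$\lim_{\omega_0\to\infty}E_s=\arcsin(\rho/\varepsilon).$$

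*If $\rho/\varepsilon>\sqrt3/2$, then $E_s=\pi$ for all sufficiently large $\omega_0$. In that case, for every causal control and every $T_0$, some scenario has $|\theta_2(t)-\theta_1(t)|_{\mathbb T}=\pi$ at a time $t\ge T_0$.*

Thus, for $\sqrt3/2<\rho/\varepsilon<1$ and high speed, a follower can guarantee an error below $\pi$ at the moment of closing, but cannot maintain any such guarantee indefinitely.

*Proof:* In the first case $r_*<2\pi/3$, so the radius bound in the preceding proof tends to $r_*/2<\pi/3$. The standby part of Lemma 3 gives the upper bound. The lower bound follows from $E_s\ge E_c$ and Proposition 3.

In the second case, fix a control and a time $T_0$. Up to $T_0$, realize the three constant paths $0$ and $\pm2\pi/3$. By (9) and (17), their speeds differ by at most $\sqrt3\varepsilon+2C_0/\omega_0\le2\rho$ for large $\omega_0$. They can therefore share the measurement (20).

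Represent the three errors $\theta_1^i(T_0)-\theta_2(T_0)$ in $[-\pi,\pi]$. They are equally spaced on the circle up to $O(1/\omega_0)$, so the largest and smallest representatives satisfy

$$e^+-e^-=\frac{4\pi}3+O(1/\omega_0).$$

The corresponding constant paths satisfy $X^+-X^-\equiv4\pi/3\pmod{2\pi}$.

Choose $\sigma\in(0,\pi/3)$ with $k(\pi+\sigma)<\Delta_\ell$, and continue these two paths by

$$X^\pm(t)=X^\pm(T_0)\pm\zeta(t-T_0).$$

Here $\zeta$ is smooth and nondecreasing, vanishes on $(-\infty,0]$, and eventually equals $\pi/3+\sigma$. Take it slow enough that both paths are realizable and $\max\dot\zeta<\rho-\sqrt3\varepsilon/2$. This choice can be made independently of $\omega_0$, $T_0$ and the control. Continue the two leader solutions under the corresponding loads; they are realizations of the continued paths.

Modulo $2\pi$, the difference $X^+-X^-$ runs from $4\pi/3$ to $2\pi+2\sigma$. Hence $|X^+-X^-|_{\mathbb T}\le2\pi/3$ throughout, and (9) gives

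$$|\omega_1^+-\omega_1^-|\le2\max\dot\zeta+\sqrt3\varepsilon+\frac{2C_0}{\omega_0}\le2\rho$$

for large $\omega_0$. We may thus continue the common measurement by $\dot y=(\omega_1^++\omega_1^-)/2$, and the follower moves identically in the two scenarios.

Extend $e^\pm$ continuously in time as real representatives of the errors. Both start in $[-\pi,\pi]$, and by (8) their difference eventually equals $2\pi+2\sigma+O(1/\omega_0)>2\pi$. One of them must therefore pass through $\pi$ or $-\pi$. ∎

**Remark 2.** In [1] the load also satisfies a rate bound $|\dot\ell|\le\Delta_{\dot\ell}$. Propositions 1, 3 and 4 remain true under this extra restriction for any $\Delta_{\dot\ell}>0$, with thresholds that may depend on it. The upper bounds are unaffected. The lower bounds use constant loads, arbitrarily slow loads, or exponentials of size and rate $O(\rho)$ that can be held constant after $T$.

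## VI. Concluding remarks

For additive disturbances of small rate and at high nominal speed, phase-dependent damping of least period $2\pi$ makes the attainable phase error depend on the rate of the disturbance instead of its size, with optimal gain $1/\gamma$. The same observer attains all the nontrivial high-speed limits found here, including the discontinuous law (19).

We have not determined the closing error for a general profile at large $\rho$ when $\beta\le\alpha$ fails, nor the limits at the jump points. Sampled measurements, broadband noise and bounds on the follower's input also remain to be studied.

## Appendix: Proof of Lemma 4

The two-coloring below, the oddness of the number of runs, and the bound on that number appear in [13, Sec. 3]. We add an estimate of the longest gap.

By approximation with finite subsets, it suffices to bound the radius of a finite set $S$. For such a set, $\operatorname{rad}S$ equals $\pi$ minus half the length of the longest arc of its complement.

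Put $u=\pi-r$. Color the points of $S$ blue and those of $S+\pi$ red. Since $\operatorname{diam}S\le r$, points of different colors are at least $u$ apart. Around the circle the points form $2m$ maximal runs of alternating colors. The antipodal map preserves cyclic order, has order two and fixes no run, so it shifts the runs by $m$ places. It also exchanges colors, so $m$ is odd.

The $2m$ arcs between consecutive runs have total length at least $2mu$. Hence $mu\le\pi$, and so $m\le n$. The blue and red runs span equal total lengths, each at most $\pi-mu$. The $m$ arcs between consecutive blue runs therefore have total length at least $\pi+mu$. One of them has length at least $\pi/m+u\ge\pi/n+u$, and its interior contains no point of $S$. Consequently

$$\operatorname{rad}S\le\pi-\frac12\Big(\frac\pi n+u\Big)=\Gamma(r).$$

For equality, take the set

$$\Big\{\frac{2\pi i}n\pm\frac12\Big(\frac\pi n-u\Big):\ 0\le i<n\Big\}.$$

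Since $n$ is odd, the antipodes of the points $2\pi i/n$ lie midway between consecutive ones. The set is thus at distance at least $u$ from its antipodal image, so its diameter is at most $r$. Its longest gap has length $\pi/n+u$, so its radius is $\Gamma(r)$. ∎
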